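# Pipelined Detection of Any Minority of Persistent Cheaters in Three Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the supervisor of a grid computation can identify colluding cheaters by having its $n$ participants repeat one another's tasks. Goodrich showed that three rounds and six extra copies per task suffice when at most 5% of the participants cheat. In his model, where a cheater answers every task falsely, we show that three rounds and two extra copies per task suffice whenever fewer than half cheat. Our protocol is randomized. It never misclassifies anyone, and against any minority fixed in advance it is inconclusive with probability $e^{-\Omega(n)}$. We also prove matching lower bounds when each participant performs one task per round. Against a constant fraction of cheaters, no two-round protocol works with constant replication, and no constant-round protocol works with one extra copy per task. For large $n$, we give deterministic three-round protocols as well. These catch every minority with six extra copies after Monte Carlo preprocessing, or with 22 in deterministic polynomial time.

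## 1 Introduction

A grid supervisor hands out tasks that are too expensive for it to perform, so it usually cannot check the answers either. The general-purpose remedy is to give a task to several participants and compare their responses. Agreement proves little, however, when cheaters collude. A protocol for this setting is judged by the fraction of cheaters it tolerates, the number of testing rounds it takes, and its *replication factor*, which is the largest number of extra copies it makes of any task. We show that the best values of these three quantities can be attained together.

### 1.1 Previous Related Work

The closest work is that of Goodrich [8]. He identifies all false responses in three rounds with replication factor 6 if at most 5% of the participants cheat, and in five rounds with replication factor 12 if at most 10% do. His protocols rely on resilient graphs built by a Monte Carlo algorithm, and he notes that his method gives no deterministic polynomial-time scheme.

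His approach comes from the fault diagnosis problem of Preparata, Metze, and Chien [10]. Beigel, Margulis, and Spielman [4] and Beigel, Hurwood, and Kahale [3] solve that problem in a small constant number of parallel rounds. The latter authors use ten rounds for any faulty minority, which Goodrich reduces to nine in the grid setting. We keep the outline of these algorithms: form homogeneous groups, link them into a large good component, and let that component classify the rest. Devanny, Goodrich, and Jetviroj [7] use large components in a similar way for equivalence class sorting.

Alon, Mossel, and Pemantle [1] show that nonadaptive tests on a bounded-degree expander classify most, but not all, vertices under a bare honest majority. We borrow their idea of narrowing the search to two large components. Augustine *et al.* [2] recently handled even a dishonest majority, but they assume a lightweight procedure for verifying outputs. No such procedure is available here.

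### 1.2 Our Results

The table summarizes our protocols for Goodrich's model. They apply for all sufficiently large $n$.

| Protocol | Cheaters | Rounds | Replication | Guarantee |
|---|---|---|---|---|
| Goodrich [8] | at most 5% | 3 | 6 | worst case, after Monte Carlo preprocessing |
| Goodrich [8] | at most 10% | 5 | 12 | worst case, after Monte Carlo preprocessing |
| **Theorem 5** | **under 50%** | **3** | **2** | never wrong; conclusive with probability $1-e^{-\Omega(n)}$ |
| Theorem 8 | under 50% | 3 | 6 | worst case, after Monte Carlo preprocessing |
| Theorem 9 | under 50% | 3 | 22 | worst case, deterministic polynomial time |

Theorem 5 is our main result. Its first round copies every task once. The second copies of the tasks that produced agreement are spent on building a large good component. The second copies of the disputed tasks are saved for the last round, where each tests both parties to the dispute at once.

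Section 3 shows that, with one task per participant per round, neither the three rounds nor the two copies can be reduced. The tolerance cannot be raised either, since $n/2$ cheaters who always agree are indistinguishable from $n/2$ good participants.

These protocols use the model's assumption that cheaters answer copies falsely too. For cheaters who may answer copies correctly, we prove a weaker result: a randomized three-round protocol tolerates 20% of them with replication factor 3 (Theorem 10).

## 2 Uncheatable Grid Computing with an Honest Majority

Each of $n$ participants owns one task and has committed to a response to it in a preliminary round. As in [8], that round is not counted. The agents are as follows.

- *The supervisor* sends each participant at most one copy of a task per round. It learns only which responses to the same task are equal.
- *Good participants* always respond correctly. We denote the set of good participants by $G$, and in this section we assume $|G|>n/2$.
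- *Cheaters* are persistent, meaning that they respond falsely to every task they receive. They may coordinate their responses using everything that has happened so far. The preliminary round fixes who they are.

The goal is to output $G$. Call two participants *neighbors* if they have performed a common task. Join them if their responses to such a task were equal, and call the resulting connected components *blocks*. Good neighbors always agree, and a good participant never agrees with a cheater. Hence each block is entirely good or entirely cheating, and no two good blocks contain neighbors of each other.

The tests are *conclusive* if some block $M$ has more than $n/2$ members and every other block has a neighbor in $M$. The supervisor can check this condition.

**Lemma 1** *If the tests are conclusive, then $M=G$. If $C$ is a good block, and a further round leaves each of the other current blocks with a neighbor in $C$, then the tests become conclusive.*

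**Proof**: The block $M$ is too large to consist of cheaters, so it is good, and the blocks neighboring it are not. For the second claim, every good block merges with $C$, and every cheating block has a neighbor in $C$. ∎

### 2.1 A Protocol with Replication Factor Two

The three rounds are as follows.

1. Arrange the participants in a uniformly random cyclic order $p_1,\dots,p_n$, and let $t_i$ be the task of $p_i$. Send $t_i$ to $p_{i+1}$, with indices modulo $n$. Call $t_i$ *disputed* if the two responses differ. If there is no dispute, declare everyone good and stop. Otherwise, the $D$ disputed tasks cut the cycle into $D$ *segments*, each lying within a block.

2. Let $U$ be the set of indices of undisputed tasks. Choose a uniformly random permutation $\pi$ of $U$. For each $i\in U$, send $t_i$ to $p_{\pi(i)}$, unless that participant has already performed it.

3. Let $A$ and $B$ be the two largest blocks. Number the disputed tasks $e_1,\dots,e_D$ around the cycle so that the segment between $e_D$ and $e_1$ lies in $A$. Allot the even-numbered tasks to $A$ and the odd-numbered tasks to $B$. For each of these two blocks, skip the allotted tasks that one of its members has already performed, and send the others to distinct members for as long as members remain.

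The supervisor outputs $M$ if the tests are conclusive, and otherwise reports failure. An undisputed task is copied only in rounds 1 and 2, and a disputed task only in rounds 1 and 3. Thus the replication factor is 2.

**Lemma 2** *Suppose that after round 2 a good block $C$, made up of $s$ segments, satisfies*
$$|C|>|G|/2 \qquad\text{and}\qquad |C|+s\ge D/2+2. \tag{1}$$
*Then the tests are conclusive after round 3.*

**Proof**: The block $C$ is the unique largest good block. Since $|C|>n/4$, at most one cheating block is as large. So $C$ is $A$ or $B$.

Every segment, except possibly the one between $e_D$ and $e_1$, is bordered by both an odd and an even task. The exceptional segment lies in $A$ and is bordered by $e_1$, which is allotted to $B$. Thus every segment outside $C$, and at least $s-1$ segments inside $C$, are bordered by a task allotted to $C$.

No disputed task borders two good segments, so $C$ skips at least $s-1$ tasks. At most $\lceil D/2\rceil-s+1\le |C|$ tasks remain, and all of them are sent out. A disputed task has already been performed by a member of each segment it borders. Hence every segment outside $C$ now has a neighbor in $C$, and Lemma 1 applies. ∎

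### 2.2 Finding a Large Good Block

We now show that (1) holds with high probability. Assume that there is at least one cheater, and put $\beta=|G|/n$.

Split $U$ into $U_G$, the indices for which $p_i$ and $p_{i+1}$ are both good, and the remainder $U_B$. Let $u=|U_G|$ and $b=|U_B|$, so that $D=n-u-b$. On the cycle, good-good pairs outnumber cheater-cheater pairs by $2|G|-n$. Therefore $b<u$, whatever the cheaters answer.

For the analysis, give each index an independent uniform *label* in $[0,1]$, independent of round 1. Let $u(x)$ and $b(x)$ count the indices in $U_G$ and $U_B$ with label at most $x$. An index $i\in U$ belongs to the segment containing $p_i$. Call a good segment *$x$-marked* if one of its indices has label at most $x$. Let $S(x)$ be the number of $x$-marked segments, and let $W(x)$ be their total number of indices. Finally, set
$$F(x)=\frac{3+x}{(1+x)^2},\qquad \delta=10^{-6}.$$
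On $[0,1]$, the function $F$ is decreasing and $xF(x)\le1$.

**Lemma 3** *With probability $1-e^{-\Omega(n)}$, we have $|u-\beta^2n|\le\delta n$ and, for all $x\in[0,1]$,*
$$u(x)\le xu+\delta n,\qquad b(x)\le xb+\delta n,$$
$$W(x)\ge\bigl(\beta^2xF(x)-\delta\bigr)n,\qquad S(x)\ge\Bigl(\frac{\beta(1-\beta)x}{1+x}-\delta\Bigr)n.$$

**Proof**: The counts are monotone in $x$, and the bounds divided by $n$ are uniformly Lipschitz. So it suffices to prove the bounds with error $\delta/2$ on a fixed finite grid of values of $x$. The bounds on $u(x)$ and $b(x)$ follow from Hoeffding's inequality after conditioning on round 1.

The other quantities depend only on the labels and on which positions are good. Suppose first that each position is good independently with probability $\beta$. Start at a good position and walk in one direction. Say that the walk *succeeds* if, within $R$ steps and visiting only good positions, it crosses an index with label at most $x$. Since $\beta\ge1/2$, this has probability
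$$a=\sum_{j=1}^R\beta^j(1-x)^{j-1}x\ \ge\ \frac{x}{1+x}-2^{-R}.$$

The count $S(x)$ is at least the number of good positions that follow a cheater and have a successful forward walk. This number has mean $\beta(1-\beta)an$. Likewise, $W(x)$ is at least the number of indices of $U_G$ that have label at most $x$ or have a successful walk leading away from either end. This number has mean
$$\beta^2\bigl(1-(1-x)(1-a)^2\bigr)n\ \ge\ \bigl(\beta^2xF(x)-2^{1-R}\bigr)n.$$

Take $R$ to be a large constant. Changing one label or the status of one position changes these two numbers, and $u$, by $O(R)$. By McDiarmid's bounded-differences inequality, the required bounds fail with probability $e^{-\Omega(n)}$, uniformly in $\beta$. The true distribution is obtained by conditioning on there being exactly $\beta n$ good positions. That event has probability at least $1/(n+1)$, so the conclusion is unaffected. ∎

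The next proof uses the exploration method for random graphs with prescribed degrees; see Molloy and Reed [9].

**Lemma 4** *With probability $1-e^{-\Omega(n)}$, some good block satisfies (1) after round 2.*

**Proof**: Give each $i\in U$ a *task stub* and a *worker stub*, both belonging to the segment of $i$. Then $\pi$ is a uniform perfect matching between task stubs and worker stubs. Good segments joined by a matched pair lie in the same block.

We reveal the matching one pair per step, maintaining a set of *reached* good segments, initially empty. An unmatched stub of a reached segment is *active*. If no stub is active, we *restart* by declaring some unreached good segment that has stubs to be reached. If there is none, we stop. A step matches an active stub to a uniformly random unmatched stub of the other kind. If this partner lies in a good segment, that segment becomes reached.

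We use the labels to make the random choices. Let $z_1,z_2,\dots$ list $U$ in order of increasing label, with step $k$ *using* $z_k$. Call an unused index *protected* if it lies in $U_B$ or in an unreached good segment. We maintain the invariant that both stubs of every protected index are unmatched.

Before step $k$, there are as many unused indices as unmatched stubs of the required kind. Fix a bijection between them, depending only on the past, that sends each protected index to its own stub. Take the image of $z_k$ as the partner. Given the past, $z_k$ is uniform among the unused indices, so the partner has the right distribution. The invariant persists, because the only protected index that can lose a stub is $z_k$, which is now used.

Under this coupling, if $z_k\in U_G$, then its segment is reached by the end of step $k$. If $z_k\in U_B$, then step $k$ consumes only one stub of a good segment. So after $T(x)=u(x)+b(x)$ steps, all $x$-marked segments are reached, and the number of active stubs is at least $2W(x)-2u(x)-b(x)$. Assume from now on that the bounds of Lemma 3 hold. Then $W(x)\ge xF(x)u-2\delta n$, so the number of active stubs is at least
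$$xu\bigl(2F(x)-2-b/u\bigr)-7\delta n. \tag{2}$$

Put $x_0=10^{-3}$. Put $x_1=1/2$ if $b\ge u/2$, and $x_1=2/3$ otherwise. Since $F(1/2)=14/9$, $F(2/3)=33/25$, and $b<u$, the parenthesis in (2) is at least $1/9$ for all $x\le x_1$. As $u\ge n/5$, the bound (2) is positive throughout $[x_0,x_1]$.

We have $T(x_0)\le n/500$. Stopping requires all $2u$ good stubs to be matched, which takes at least $u>T(x_0)$ steps. Hence the exploration runs for at least $T(x_1)$ steps, and its last restart in that period comes after at most $n/500$ steps. The segments reached before that restart have all their stubs matched by then. So they contain at most $n/500$ indices, and there are at most $n/500$ of them. All the other $x_1$-marked segments lie in a single block $C$.

A segment has one more participant than it has indices. Therefore
$$|C|\ge W(x_1)+S(x_1)-\frac{2n}{500},\qquad |C|+s\ge W(x_1)+2S(x_1)-\frac{3n}{500}.$$
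By monotonicity and Lemma 3 at $x=1/2$,
$$\frac{|C|}{n}\ge\beta\Bigl(\frac13+\frac{4\beta}{9}\Bigr)-\frac1{100}\ge\frac{5\beta}{9}-\frac1{100}>\frac\beta2.$$
If $b\ge u/2$, then $D/2\le(5/16+\delta)n$, whereas
$$\frac{|C|+s}{n}\ge\beta\Bigl(\frac23+\frac\beta9\Bigr)-\frac1{100}>0.35.$$
If $b<u/2$, then $D/2\le(3/8+\delta)n$, whereas
$$\frac{|C|+s}{n}\ge\beta\Bigl(\frac45+\frac{2\beta}{25}\Bigr)-\frac1{100}\ge0.41.$$
In both cases (1) holds for large $n$. ∎

The supervisor's work consists of drawing two permutations and finding components in graphs with $O(n)$ edges. Combining Lemmas 1, 2, and 4 gives our main result.

**Theorem 5** *Suppose that fewer than half of the $n$ participants are persistent cheaters, fixed before the supervisor makes its random choices, and that the rest are good. A three-round protocol with replication factor 2 and $O(n)$ supervisor time identifies all false responses with probability $1-e^{-\Omega(n)}$. Otherwise it reports failure. It never outputs a wrong classification.*

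### 2.3 Coping with Worst-Case Coalitions

Once its resilient graph has been built, Goodrich's protocol works even if the cheaters are chosen with knowledge of that graph. We now obtain the same guarantee for every minority.

Fix $d\ge7$, let $n$ be large, and put $m=\lceil n/d\rceil$. Place the participants in an array with $d$ rows and $m$ columns, leaving at most $d-1$ vacancies, all in the last row. To *run* a column is to send the task of one of its members to all its other members. No task will be run twice, so the replication factor is at most $d-1$. The protocol uses fixed permutations $\sigma_1,\dots,\sigma_d$ of $\{1,\dots,m\}$.

1. Run each column, using the task in row 1. Equality of responses partitions its $d$ cells into *classes*, where a vacancy is a class by itself. Call this partition of the rows the *pattern* of the column.

2. Sort the columns by pattern, in some fixed order. Then permute each row $j$ by $\sigma_j$, and run each new column using the task in row 2.

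3. At most $d$ blocks have $m$ or more members. Form a fresh array in which each such block fills one row with $m$ of its members, and put everyone else in the remaining rows. At least $n-2m\ge m$ participants own tasks that have not been copied. Rearrange within rows so that these owners, taken row after row, occupy cyclically consecutive columns. Every column now contains one, so run each column using an uncopied task.

**Lemma 6** *If some good block has at least $m$ members after round 2, then the tests are conclusive after round 3.*

**Proof**: That block meets every column in round 3, so Lemma 1 applies. ∎

### 2.4 Finding Resilient Permutations

Take $d=7$. Given a sorted sequence of $m$ patterns, a *selection* consists of at most one class from each column. Link two selected classes if the permutations move cells of both into the same new column, and call the resulting components *clusters*. Say that $(\sigma_1,\dots,\sigma_7)$ is *resilient* if, for every sorted sequence, every selection with at least $7m/2-3$ cells has a cluster with at least $m$ cells.

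The good participants form such a selection, since $n/2\ge7m/2-3$, and each of its clusters lies within a block. So resilience gives the hypothesis of Lemma 6.

**Lemma 7** *Seven independent uniformly random permutations are resilient with probability $1-e^{-\Omega(m)}$.*

**Proof**: Suppose that some selection violates resilience. Give a class of size $k$ the *weight* $k-1$, so that the total weight is $w\ge5m/2-3$. Discard the classes of size one and recompute the clusters. Each cluster has positive weight less than $6m/7$.

Color the clusters with three colors so as to minimize the sum of the squares of the color weights $w_1\ge w_2\ge w_3$. We claim that the weights are *balanced*, meaning that $w_1\le2w_3$. If the first color has only one cluster, then for $m\ge9$,
$$w_3\ge w-12m/7\ge3m/7\ge w_1/2.$$
Otherwise it has a cluster of weight $a\le w_1/2$. Moving that cluster to the third color cannot decrease the sum of squares, so $a\ge w_1-w_3$. This proves the claim.

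Each new column meets at most one cluster. So there is a 3-coloring of the new columns under which every selected class is monochromatic and the color weights are balanced.

We bound the probability of this event for a fixed pattern sequence, a fixed selection of classes of size at least two with weight $w\ge 5m/2-3$, and a fixed coloring of the new columns. Let $y_1,y_2,y_3$ be the fractions of columns with each color. The cells of a row receive a uniformly random arrangement of these colors. This is the same as coloring the cells independently with law $y$ and conditioning on the frequencies being exactly $y$. That is the likeliest of at most $(m+1)^2$ frequency vectors. We may therefore color all cells independently, at the cost of a factor $(m+1)^{14}$.

Reveal the color of one cell in each selected class. This determines what the color weights must be. If they are balanced, the remaining cells receive the required colors with probability
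$$\prod_c y_c^{w_c}\le\prod_c(w_c/w)^{w_c}\le2^{-3w/2}.$$
The first inequality is Gibbs' inequality. For the second, the balanced distributions form the convex hull of the permutations of $(\frac12,\frac14,\frac14)$ and $(\frac25,\frac25,\frac15)$. Both have entropy at least $3/2$ bits, and entropy is concave.

A seven-element set has 877 partitions, so there are at most $(m+1)^{877}$ sorted sequences. A column has at most three classes of size at least two, so there are at most $4^m$ selections. There are $3^m$ colorings. The failure probability is thus at most $m^{O(1)}(12\cdot2^{-15/4})^m$, which is exponentially small because $12^4<2^{15}$. ∎

**Theorem 8** *For all sufficiently large $n$, there is a deterministic three-round protocol with replication factor 6 that identifies every set of fewer than $n/2$ persistent cheaters. A linear-time Monte Carlo algorithm constructs such a protocol with probability $1-e^{-\Omega(n)}$.*

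To remove randomness altogether, we place the participants on the edges of an expander, as is done with the symbols of a Tanner code [11]. Cohen [5], building on work of Marcus, Spielman, and Srivastava [6], gives a deterministic polynomial-time construction of the graphs we need. For fixed $d\ge 3$ and every $m$, it yields a bipartite multigraph with $m$ vertices per side that is a union of $d$ perfect matchings and whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}$.

Take $d=23$, let $\sigma_j$ be the $j$th matching, and omit the sorting in round 2. Each participant is then an edge joining its columns in rounds 1 and 2. There are more than $(23m-22)/2$ good edges on $2m$ vertices. So some component of the good edges has $v$ vertices and $e\ge\kappa v$ edges, where $\kappa=23/4-11/(2m)$. The expander mixing lemma gives
$$e\le\frac{23v^2}{4m}+\sqrt{22}\,v.$$
Hence $v\ge(4m/23)(\kappa-\sqrt{22})$, and
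$$e\ge\kappa v\ge\bigl(23/4-\sqrt{22}-o(1)\bigr)m>m$$
for large $m$. These edges lie in one good block, so Lemma 6 applies.

**Theorem 9** *For all sufficiently large $n$, a deterministic polynomial-time three-round protocol with replication factor 22 identifies every set of fewer than $n/2$ persistent cheaters.*

The first two rounds of this protocol are nonadaptive. If a participant may receive two tasks in a round, they can be merged, leaving two rounds in all.

### 2.5 Coping with Cheaters Who Answer Copies Correctly

In this subsection only, a cheater's committed response is false, but its responses to copies are arbitrary. Suppose that at most $n/5$ participants cheat. We use the counting method of [4, 8], with the saving that only one set of good participants has to be considered.

1. In each of rounds 1 and 2, distribute the tasks by an independent uniformly random permutation. Draw an arc $p\to q$ if $p$ reproduces the committed response of $q$.

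2. Trust everyone reachable from a strongly connected component with more than $n/5$ members. In round 3, send the tasks of the other participants to distinct trusted ones.

An arc from a good participant leads to a good participant. So a strongly connected component of that size is good, and all trusted participants are good. It remains to show that more than $n/2$ are trusted.

Fix a set $H$ of $k=\lceil4n/5\rceil$ good participants, and consider a partition $H=X\cup Y$ with $|X|,|Y|\ge k/3$. One permutation gives no arc from $X$ to $Y$ with probability
$$\frac{(n-|X|)!\,(n-|Y|)!}{n!\,(n-k)!}.$$
By Stirling's formula, the expected number of such partitions with no arc from $X$ to $Y$ in either round is at most $e^{n\max\varphi+o(n)}$. Here $x\in[4/15,8/15]$, $y=4/5-x$, and
$$\varphi(x)=\tfrac45\ln\tfrac45-x\ln x-y\ln y+2\bigl[(1-x)\ln(1-x)+(1-y)\ln(1-y)-\tfrac15\ln\tfrac15\bigr].$$
We have $\varphi''=2.4/(0.2+xy)-0.8/(xy)>0$, since $xy>0.1$. So the maximum is attained at the endpoints, where $\varphi<-0.013$.

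Thus, with probability $1-e^{-\Omega(n)}$, every subset of $H$ with no arc to the rest of $H$ has size less than $k/3$ or more than $2k/3$. Applying this to the suffixes of a topological order of the strongly connected components of $H$ yields a component with more than $k/3>n/5$ members. The set reachable from it within $H$ must then have more than $2k/3>n/2$ members.

**Theorem 10** *Suppose that at most $n/5$ participants, fixed in advance, commit to false responses and answer copies arbitrarily, and that the rest are good. A three-round protocol with replication factor 3 identifies all false committed responses with probability $1-e^{-\Omega(n)}$.*

## 3 The Limits of Task Replication

We return to persistent cheaters and one task per participant per round. In $r$ rounds with replication factor $\rho$, a participant acquires at most $\Delta=(r+1)\rho$ neighbors.

Fix $0<\alpha<1/2$, put $\varepsilon=\alpha/2$, and let $q\ge2$ be a constant chosen later. Give the participants independent *types*. Type 0 is good and has probability $1-\varepsilon$. Each of the cheating types $1,\dots,q$ has probability $\varepsilon/q$. Two responses to a task agree exactly when the participants have the same type.

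More than $\alpha n$ participants cheat with probability only $e^{-\Omega(n)}$. So, by averaging, it suffices to show that each deterministic protocol succeeds with probability $e^{-\Omega(n)}$ on this distribution. For such a protocol, conditioning on the transcript means conditioning on the types being constant on blocks and different on neighboring blocks.

Call a block *loose* if it has no good neighbor outside itself. In particular, every good block is loose.

**Lemma 11** *Let $q>\Delta K$ and $\eta=(\varepsilon/q)^K$. The probability that the protocol is correct and ends with at least $k$ loose blocks of size at most $K$ is at most $(1-\eta)^{k/(\Delta K+1)}$.*

**Proof**: Condition on the final transcript, which fixes the blocks and the output. We may assume that $k$ blocks of size at most $K$ would be loose if the output were correct. Greedily choose at least $k/(\Delta K+1)$ of them, no two neighboring. Condition also on all types outside the chosen blocks. We may assume that these agree with the output.

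The types of the chosen blocks are now independent. Each chosen block has at most $\Delta K$ outside neighbors, all cheaters. So type 0 and some nonzero type are both possible for it, and each has conditional probability at least $\eta$. The output is therefore wrong on each chosen block, independently, with probability at least $\eta$. ∎

### 3.1 The Drawback with Two Rounds

**Theorem 12** *Fix $0<\alpha<1/2$ and $\rho\ge1$. For every randomized two-round protocol with replication factor at most $\rho$ and one task per participant per round, some coalition of at most $\alpha n$ persistent cheaters makes its success probability $e^{-\Omega(n)}$.*

**Proof**: We first show that round 1 leaves many singleton blocks and few participants in large blocks. Define $c$ by $4c=(1-\varepsilon)\varepsilon^{2\rho}$. After round 1, each participant is good and has no good neighbor with probability at least $4c$. By bounded differences, there are at least $3cn$ singleton blocks with probability $1-e^{-\Omega(n)}$.

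Let $f(v)$ be the owner of the task that $v$ receives in round 1, if there is one. Each participant has at most $\rho$ preimages under $f$. Choose $h$ so that $4\Delta(1-\varepsilon)^h\le c$. Call $v$ *deep* if $v,f(v),\dots,f^h(v)$ are defined, distinct, and of the same type. This has probability at most $(1-\varepsilon)^h$. By bounded differences again, at most $2(1-\varepsilon)^hn$ participants are deep, with probability $1-e^{-\Omega(n)}$.

Call a member $v$ of a block an *exit* if $f(v)$ is undefined or outside the block. Iterating $f$ within the block leads to an exit or a cycle. Neighbors $v,v'$ satisfy $f(v)=v'$, $f(v')=v$, or $f(v)=f(v')$. So neighbors within a block lead to the same cycle, the same exit, or exits with the same image. Hence a block has either one cycle and no exit, or at most $\rho$ exits and no cycle.

A member that is not deep reaches an exit, or a cycle of length at most $h$, within $h$ steps. Thus a block has at most $K/2$ such members, where
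$$K=2(\rho+h)(1+\rho+\dots+\rho^h).$$
In a block of size greater than $K$, at least half of the members are deep. These large blocks therefore contain at most $cn/\Delta$ participants in total. None of these constants depends on $q$, so we may take $q=\Delta K+1$.

Condition on a round-1 transcript with at least $3cn$ singletons and at most $cn/\Delta$ participants in large blocks. This fixes the assignments of round 2, and hence the final neighbor relation. At least $2cn$ singletons $v$ have no final neighbor in a large block. For each of them, let its *zone* be the union of the round-1 blocks containing $v$ or a final neighbor of $v$. A zone has at most $(\Delta+1)K$ members, and a participant lies in at most $(\Delta+1)K$ zones. So we can choose $\Omega(n)$ disjoint zones.

Condition further on all types outside the zone of some chosen $v$. We can give $v$ type 0 and greedily give the other blocks of its zone nonzero types, consistently with round 1, because $q>\Delta K$. This assignment has conditional probability at least $(\varepsilon/q)^{(\Delta+1)K}$, and it leaves $v$ a good singleton block after round 2.

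The number of such singletons therefore dominates a binomial variable with $\Omega(n)$ trials and constant success probability. It is $\Omega(n)$ with probability $1-e^{-\Omega(n)}$, and Lemma 11 completes the proof. ∎

### 3.2 The Drawback with a Single Copy

**Theorem 13** *Fix $0<\alpha<1/2$ and $r\ge1$. For every randomized $r$-round protocol with replication factor at most 1 and one task per participant per round, some coalition of at most $\alpha n$ persistent cheaters makes its success probability $e^{-\Omega(n)}$.*

**Proof**: Each copy is now a test between two participants, and there are $E\le n$ tests. Suppose that the protocol ends with $N$ blocks, of which $\ell$ are loose, and with $w$ disagreements between two cheaters. At least $n-N$ tests are agreements. Each of the $N-\ell$ blocks that are not loose is a cheating block and has its own test with a good participant. So $E\ge(n-N)+(N-\ell)+w$, that is,
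$$\ell\ge n-E+w. \tag{3}$$

Put $\theta_j=6^{j-r}/2$. If $E\le n/2$, then (3) gives $\ell\ge n/2$. Otherwise, consider the first round $j$ that brings the total number of tests above $\theta_jn$. This round has more than $5\theta_{j-1}n$ tests. At most $2\theta_{j-1}n$ participants took part in earlier tests, and each takes part in at most two tests of round $j$. So at least $\theta_0n$ tests of round $j$ join previously untested participants, and at least $\theta_0n/3$ of these are pairwise disjoint.

The transcript before round $j$ determines these tests, and the types of untested participants are independent of that transcript. Each of the disjoint tests is therefore, independently, a disagreement between cheaters with probability $\varepsilon^2(1-1/q)\ge\varepsilon^2/2$. By a Chernoff bound and (3), we have $\ell\ge cn$ with probability $1-e^{-\Omega(n)}$, where $c=\theta_0\varepsilon^2/12$.

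Take $K=\lceil2/c\rceil$ and $q=\Delta K+1$. At most $cn/2$ blocks have more than $K$ members, so Lemma 11 applies with $k=cn/2$. ∎

## 4 Conclusion and Future Directions

Three rounds and two extra copies per task identify any minority of persistent cheaters with high probability. Among protocols with constantly many rounds, constant replication, and one task per participant per round, both numbers are the smallest possible. Our guarantees are asymptotic, and we have not optimized the size of $n$ at which they take effect.

Two questions remain open. For deterministic three-round protocols, Theorems 8 and 13 place the best replication factor between 2 and 6, and we do not know its value. We also do not know whether three rounds with constant replication can handle every minority of cheaters who may answer copies correctly.
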